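# Exact Regret of Online Labeler Selection in a Large Random Crowd

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far the guarantee of Liu and Liu for online labeler selection can be improved when the crowd is too large to test exhaustively. Their regret is $O(\log^2T)$, with a constant exponential in the number of labelers. We take an unlimited pool and balanced binary tasks, and average the regret over the labelers' error rates. These are i.i.d., bounded away from one, and have density $\lambda>0$ at zero, as in Liu and Liu's simulations.

If each label costs $c\le1/2$, the optimal regret without ground truth is $(1+o(1))\sqrt{cT\log T/2}$, whatever the value of $\lambda$. With ground truth, $O(\sqrt T)$ is possible. If instead the number of labels per task is capped, the optimal regret is $(\frac12+o(1))\log^2T$ for two labels and weighted voting. Under simple majority it is $(\frac3{2\lambda}+o(1))\log T$ for three labels and $(\frac{11}{8\lambda}+o(1))\log T$ for four. We also find the constant for three weighted votes. These four capped bounds are attained without ground truth and cannot be improved with it.

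**Keywords:** crowd-sourcing, online learning, regret lower bounds, infinitely many arms

## 1. INTRODUCTION

A user who sends a stream of tasks to a crowd must discover which labelers are reliable, usually without ever seeing a correct answer. Liu and Liu [1] treated this as an online learning problem. Their algorithm LS_OL repeatedly assigns tester tasks to all $M$ labelers, and has regret $O(\log^2T)$ against the best committee. The constant is exponential in $M$ and grows as the labelers' accuracies approach one another. The bound is therefore uninformative for a large crowd.

In this paper we ask what can be guaranteed independently of $M$. As in the simulations of [1], accuracies are drawn at random. If labels were free, a large crowd that is right on average could simply be polled in full. We therefore consider two limits on spending. One is the objective "accuracy minus cost" proposed in [1, §2.1]. The other is a cap on the committee size. The lack of ground truth changes the order of the regret under the first. Under the second it does not change any of the leading constants that we determine.

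Most work on learning labelers' quality keeps the crowd fixed. The journal version [2] of [1] brings the dependence on $T$ close to $\log T$. Bonald and Combes obtain finite regret for label aggregation when there is no selection to make [3], and estimate accuracies from triples of labelers [4]. Our scores in Section 4 are a linearized form of their triangular estimate. Li and Liu [5] select workers under a budget, and L. Liu and Etesami [6] learn voting committees from scored answers. Karger, Oh and Shah [7] do consider an unlimited random crowd, but its workers cannot be recalled, and the redundancy needed then grows as the target error falls.

The closest work is on Bernoulli bandits with infinitely many arms, which corresponds to one label per task *with* ground truth. Berry et al. [8] showed that the regret has order $\sqrt T$ for a uniform prior. Bonald and Proutière [9] obtained the exact value $\sqrt{2T/\lambda}$ for priors whose density tends to $\lambda$, and Chan and Hu [10] extended this to other rewards. We borrow three ideas from these papers: dismissing a newcomer at its first failure, giving survivors a longer test, and measuring regret against a target error rate. Their results do not cover committees or unobserved rewards.

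Under the assumptions of Section 2.1, the contributions are as follows.

1. With priced labels, we determine the optimal regret with its constant (Theorem 1). The absence of ground truth costs a factor of order at least $\sqrt{\log T}$.
2. With two labels per task and weighted voting, we show that $\log^2T$ is the true order, with constant $1/2$ for every admissible crowd (Theorem 2).
3. We find the exact constant for every cap and rule with logarithmic regret (Theorem 2). Under simple majority, four seats are strictly better than three, although the best fixed committee has odd size [1, Theorem 1].

Section 2 sets up the problem. Sections 3 and 4 treat prices and caps, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 The crowd-sourcing model

1. *Labelers.* Labelers $i=1,2,\dots$ have unknown error rates $q_i=1-p_i$, drawn independently from a distribution function $F$. We assume throughout that, for some $\lambda\in(0,\infty)$ and $\eta\in(0,1/2)$,
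$$F(x)\sim\lambda x\quad(x\downarrow0),\qquad F(1-\eta)=1. \tag{1}$$
Accuracies uniform on $[0.6,1]$, as in [1, §6.1], give $\lambda=5/2$.

2. *Tasks.* One task arrives at each step. The true labels are independent fair bits. Given the error rates, all errors are independent of one another and of the true labels. As in [1], this includes repeated answers to one task.

3. *User.* At step $t$ the user picks a finite nonempty committee $S_t$ and gives it either the new task or an old one. In the first case the new task is labeled by a vote. The second case is a *re-assignment*, and the new task gets a random label. Labels are final.

A vote is either a simple majority with fair tie-breaking, or a weighted majority whose real weights may depend on the past. Algorithms may know $F$ and $T$.

Logarithms are natural. We write $C$ and $c_0$ for positive constants that may change from line to line and may depend on $F$ and on fixed parameters.

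### 2.2 Two objectives

Let $\mathrm{Err}(T)$ be the expected number of wrong labels in $T$ steps, averaged also over the crowd.

With a price $c\in(0,1/2]$ per label, the supremum of accuracy minus cost over all committees is $1-c$. The regret is therefore
$$R_c(T)=\mathrm{Err}(T)+c\,E\sum_{t\le T}(|S_t|-1).$$
With a cap $|S_t|\le n$, the supremum of the accuracy is $1$, so the regret is $\mathrm{Err}(T)$.

In a pool of $M$ labelers, the expected value of the best committee is within $E\min_{i\le M}q_i=O(1/M)$ of these suprema. Regret against that committee, as in [1], thus differs from ours by $O(T/M)$. Our algorithms use at most $5T$ labelers, so both theorems also hold for finite pools with $M\ge5T$.

### 2.3 What the user can know

For $q\sim F$, define
$$m(a)=E(1-q)^a,\qquad g(s)=\sum_{a<s}m(a),\qquad \mu_a=1-\frac{m(a+1)}{m(a)}.$$
After $a$ correct answers and no error, a labeler's posterior is $F_a(dq)=(1-q)^aF(dq)/m(a)$, which has mean $\mu_a$.

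**LEMMA 1.** *For fixed $\theta\in(0,1]$ we have $E(1-\theta q)^a\sim\lambda/(\theta a)$. In particular $g(s)\sim\lambda\log s$. Moreover $\mu_a\ge c_0/(a+1)$.*

Labelers with error rates $q$ and $r$ disagree with probability $d=q(1-r)+r(1-q)$, so
$$\eta(q+r)\le d\le q+r,\qquad d\ge q(1-r),\qquad |d-q|\le r. \tag{2}$$

In the lower bounds we help the user by disclosing true labels at the end of a step. In Section 4 every true label is disclosed. In Section 3 a true label is disclosed once its task has at least two answers.

Give each labeler a tape of independent Bernoulli($q_i$) error indicators. Disclosing the correctness of one of its answers reads the next entry. We call this a *trial*, and order simultaneous trials in a fixed way. A lone undisclosed answer is a fair bit, independent of the error rates and of its own correctness. We may therefore generate it as a fair bit, and decide its correctness by a trial only if the task is later re-assigned. This preserves the joint law of the error rates and the history.

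A labeler has *age* $a$ if it has had exactly $a$ trials, all correct. Its next trial is then an *$a$-trial*. Given a parameter $s$, a labeler is *on probation* if it has age less than $s$. It leaves probation by erring in a trial or by reaching age $s$.

**LEMMA 2.** *Given the history, the labelers' error rates and unread tapes are independent across labelers, and a labeler of age $a$ has posterior $F_a$. List labelers in the order of their $a$-trials, or in the order in which they reach age $a$. Extend the list by independent copies if it is finite. Then the listed error rates, together with the tapes beyond entry $a$, are i.i.d., and the error rates have law $F_a$.*

## 3. LEARNING WITH PRICED LABELS

### 3.1 An online algorithm PAIR

The algorithm tests two candidates against each other, so one extra label buys two trials. Only disputed tasks become testers. Put
$$\zeta=\sqrt{\frac{c\log T}{2T}},\qquad K=(\log T)^{1/4},\qquad L=\Big\lceil\frac1{K\zeta}\Big\rceil,\qquad A=\Big\lceil\frac K\zeta\Big\rceil.$$

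> **PAIR**
>
> 1. Try fresh pairs, dropping each at its first disagreement, until one agrees on $\lceil T^{1/5}\rceil$ tasks. One of its members becomes the *referee*. To *settle* a task, re-assign it to the referee 41 times and take the majority.
> 2. Seat two fresh candidates and give each new task to both. Settle every disagreement, and replace the candidate found wrong by a fresh one.
> 3. When a candidate has survived $L$ tasks, pause step 2 and *audit* it. Give $A$ new tasks to it and the referee, settling every disagreement. If it is found wrong at most $\zeta A$ times, give it all remaining tasks alone. Otherwise replace it and resume.

All votes are simple majorities.

### 3.2 Main result

**THEOREM 1.** *Under (1), for fixed $c\in(0,1/2]$ and without ground truth,*
$$\inf_{\text{algorithms}}R_c(T)=(1+o(1))\sqrt{\frac{c\,T\log T}{2}}.$$
*The lower bound holds for every aggregation rule, and PAIR attains it.*

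With ground truth, the single-labeler strategies of [8, 9] have regret $O(\sqrt T)$. A candidate takes about $\frac\lambda2\log T$ trials to screen but makes only one error in the process. A user with ground truth pays for the error. A user without it pays for the trials.

### 3.3 The lower bound

Fix $\varepsilon\in(0,1)$. Put $z=\sqrt{1-\varepsilon}\,\zeta$ and $s=\lfloor\sqrt T/\log^2T\rfloor$.

**Step 1: trials must be paid for.** Let $D$ be $\sum_t(|S_t|-1)$ plus the number of re-assignments. We may assume $ED<\infty$. A task with $h\ge1$ answers produces at most $2(h-1)$ trials, so the total number of trials satisfies $X\le2D$.

Call a step *quiet* if its new task goes to a single labeler. There are at least $T-D$ quiet steps. The other steps contribute at least $cED$ to the regret, since a re-assignment causes an error with probability $1/2\ge c$.

**Step 2: quiet steps.** Let $W=\sum_i(z-q_i)_+$, summed over labelers who have left probation by time $T$. Each such labeler has $q_i\ge z-W$. A labeler on probation has posterior mean at least $c_0/s\ge z$ for large $T$. Hence
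$$R_c(T)\ge zT+(c-z)ED-T\,EW. \tag{3}$$

**Step 3: the value of a trial.** For $a<s$, let $N_a$ count the $a$-trials. Let $N_s$ count the labelers who reach age $s$. Since $EN_{a+1}\le(1-\mu_a)EN_a$,
$$EX\ge\sum_{a<s}EN_a\ge\frac{g(s)}{m(s)}EN_s.$$
Put $v=E(z-q)_+=\int_0^zF(x)\,dx\sim\lambda z^2/2$. By Lemma 2, labelers who reach age $s$ contribute at most $EN_s\cdot v/m(s)\le vEX/g(s)$ to $EW$.

A labeler with $q\le z$ has an error among its first $s$ tape entries with probability at most $sz$. Labelers who err on probation therefore contribute at most $szv\,EN_0\le szv\,EX$.

Now $g(s)\sim\frac\lambda2\log T$ and $sz=o(1/\log T)$. Thus
$$T\,EW\le(1+o(1))\frac{Tz^2}{\log T}EX\le(1+o(1))(1-\varepsilon)c\,ED,$$
where $o(1)$ does not depend on the algorithm. For large $T$, (3) gives $R_c(T)\ge zT$. Let $\varepsilon\to0$. ∎

### 3.4 Regret analysis of PAIR

**Step 1: the referee.** A fresh pair succeeds with probability at least $m(\lceil T^{1/5}\rceil)^2\ge c_0T^{-2/5}$. By (2) and Lemma 1, trying it takes $O(\log T)$ expected steps. Finding the referee therefore costs $O(T^{2/5}\log T)$.

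The referee's error rate $r$ exceeds $T^{-1/10}$ with probability at most $CT^{2/5}e^{-\eta T^{1/10}}$. Otherwise each settlement is wrong with probability at most $2^{41}r^{21}=O(T^{-2})$. At an additive cost of $O(1)$, we may fix $r\le T^{-1/10}$ and analyze the coupled process in which every settlement is correct. We let it run until a candidate passes, even beyond time $T$.

**Step 2: the search.** A candidate's audit count is $\mathrm{Bin}(A,q(1-r))$. Draw this count when the candidate is hired, and let $\alpha(q)$ be the probability of passing. The function $\alpha$ is decreasing. Since $\zeta A\to\infty$, we have $\alpha(u\zeta)\to1$ for $u<1$ and $\alpha(u\zeta)\to0$ for $u>1$. Chernoff's bound gives $\alpha(u\zeta)\le e^{-u}$ for $u\ge4$ and large $T$. As $L\zeta\to0$, (1) yields
$$E[(1-q)^L\alpha(q)]\sim\lambda\zeta,\qquad E[q\,\alpha(q)]\sim\lambda\zeta^2/2.$$

Once a candidate with $L$ initial correct answers and a passing count is hired, at most $L+1$ more are hired. So the number $H$ of candidates satisfies $EH\le(1+o(1))/(\lambda\zeta)$. By Wald's identity, the expected error rate of the final choice is at most
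$$EH\cdot E[q\,\alpha(q)]\le(1+o(1))\zeta/2.$$

**Step 3: cost per candidate.** Fix $\theta\in(0,1)$, and call a candidate *poor* if $q>1-\theta$. In a paired step, a candidate is dismissed with probability at least $\eta q$. This probability is at least $\theta q$ if its partner is not poor.

Charge each paired step to a poor member if there is one, and otherwise half to each member. A candidate's expected charge is at most
$$\frac12\sum_{a<L}E(1-\theta q)^a+\frac1{\eta(1-\theta)}=(1+o(1))\frac{\lambda\log T}{4\theta}.$$
Each of these steps costs $c$ for the extra label.

The remaining costs are of lower order. A candidate makes at most $1/\eta$ expected errors in paired steps and is dismissed at most once. It is audited with probability at most $E(1-\eta q)^L\le C/L$, at cost $O(A)$. Together these contribute $O(K^2)=o(\log T)$.

**Step 4.** Summing over candidates,
$$R_c(T)\le(1+o(1))\Big(\frac{c\log T}{4\theta\zeta}+\frac{T\zeta}2\Big)=(1+o(1))\frac{T\zeta}{2}\Big(\frac1\theta+1\Big).$$
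Letting $\theta\to1$ completes the proof of Theorem 1. ∎

## 4. LEARNING WITH A CAP ON THE COMMITTEE

### 4.1 An online algorithm PROMOTE

The algorithm keeps $n\in\{2,3,4,5\}$ ranked *incumbents*, whose votes shield the output while candidates are tested. For a larger cap it uses $n=5$. The first two incumbents are called $u$ and $v$. To *compare* two labelers is to seat both on a new task and record whether they agree.

The parameters are $\varepsilon\in(0,1/2]$, $\rho\ge0$ and positive integers $w,s,j_0,A_0$. Put
$$x_j=(1+\varepsilon)^{-j},\quad K_j=\log^2j,\quad L_j=\lceil1/(K_j^2x_j)\rceil,\quad A_j=\lceil K_j^4/x_j\rceil.$$

> **PROMOTE**
>
> Start a *run* by trying fresh groups of $n$ labelers until one is unanimous on $A_0$ tasks. Its members become the incumbents, with score 0. Then execute phases $j=j_0,j_0+1,\dots$:
>
> 1. *Screen.* Take a batch of $\lceil\varepsilon/x_j\rceil$ fresh candidates. Compare each with $u$, dropping it at the first disagreement. It survives if it agrees $L_j$ times.
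> 2. *Audit.* For each survivor $i$, compare each of the pairs $iu$, $iv$, $uv$ on $A_j$ tasks. Reject $i$ as soon as a disagreement count exceeds $K_jx_jA_j$. Otherwise give it the *score* $(\hat d_{iu}+\hat d_{iv}-\hat d_{uv})/2$, where $\hat d$ denotes a disagreement frequency.
> 3. *Exploit.* Use only incumbents for $\lceil\rho/x_j^2\rceil$ steps.
> 4. *Promote.* If fewer than $n$ members of this batch have score at most $K_jx_j/20$, start a new run. Otherwise the new incumbents are the $n$ lowest scorers from the last $w$ phases of this run, ranked by their scores $\sigma_1\le\dots\le\sigma_n$.

Three functions of $y_1\le y_2\le y_3$ describe the cost of testing a labeler with error rate $\mu$ beside incumbents with small error rates $y$:
$$\varphi(\mu;y)=\begin{cases}\mu(y_1+y_2)&\text{cap 3, simple},\\ \mu\min\{y_1+y_2,\ (y_1+y_2+y_3)/2\}&\text{cap 4, simple},\\ \min\{y_1/2,\ \mu(y_1+y_2),\ (1-\mu)(y_1+y_2)\}&\text{cap 3, weighted}.\end{cases} \tag{4}$$

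The committees are formed as follows.

- *Cap 2.* Seat the pair being compared. With weights, follow the highest-ranked incumbent present and set $\rho=0$. With simple majority, set $\rho=1$ and exploit with $u$.
- *Cap 3, simple.* Seat $u$, $v$ and the candidate. If no candidate is involved, seat the first three incumbents.
- *Cap 4, simple.* Do the same, but add the third incumbent during screening if $\sigma_3<\sigma_1+\sigma_2$.
- *Cap 3, weighted.* Proceed as for simple majority, except in the first $s$ comparisons of each candidate. For $a=0,\dots,s-1$ in turn, make the $(a+1)$-th comparisons of the whole batch according to the smallest term in $\varphi(\mu_a;\sigma)$. For the first term, seat candidates two at a time with $u$ and follow $u$; a leftover candidate sits with $u$ alone. For the second, take the majority of $u$, $v$ and the candidate. For the third, do the same with the candidate's weight set to $-1$.
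- *Cap 4, weighted, and cap 5, simple.* Fill all seats other than the candidate's with the highest-ranked incumbents, and set $\rho=0$. For cap 4, take the majority of the first three incumbents.

### 4.2 Main results

Let $\nu_a=\min\{\mu_a,1-\mu_a,1/4\}$ and
$$\kappa_F=\sum_{a\ge0}m(a)\Big(3\nu_a-\frac{2\nu_a^2}{1-2\nu_a}\Big)\in(0,3).$$

**THEOREM 2.** *Under (1), the infimum of $\mathrm{Err}(T)$ over algorithms with cap $n$ is as follows.*

| $n$ | Simple majority | Weighted majority |
|---|---|---|
| 2 | $\Theta(\sqrt T)$ | $(\frac12+o(1))\log^2T$ |
| 3 | $(\frac3{2\lambda}+o(1))\log T$ | $(\frac{\kappa_F}{2\lambda}+o(1))\log T$ |
| 4 | $(\frac{11}{8\lambda}+o(1))\log T$ | $O(1)$ |
| $\ge5$ | $O(1)$ | $O(1)$ |

*The lower bounds hold even if each true label is revealed after its step. Those in the last column hold for every aggregation rule. PROMOTE attains each order and comes arbitrarily close to each displayed constant, without ground truth, re-assignments or knowledge of $T$.*

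The three logarithmic constants have a common form. Let $\Gamma=(\Gamma_1,\Gamma_2,\dots)$ be the points of a unit Poisson process on $(0,\infty)$. Each constant equals $\kappa/(2\lambda)$, where
$$\kappa=\sum_{a\ge0}m(a)\,E\varphi(\mu_a;\Gamma). \tag{5}$$

To check this, note that $\sum_am(a)\mu_a=1$ and $E(\Gamma_1+\Gamma_2)=3$. The variable $\Gamma_1-(\Gamma_3-\Gamma_2)$ is standard Laplace, so cap 4 gives
$$\kappa=3-\tfrac12E(\Gamma_1+\Gamma_2-\Gamma_3)_+=11/4.$$
For weighted voting, $\Gamma_1/\Gamma_2$ is uniform and independent of $\Gamma_2$. Hence
$$E\varphi(\mu_a;\Gamma)=2\int_0^1\min\{y/2,\ \nu_a(1+y)\}\,dy=3\nu_a-\frac{2\nu_a^2}{1-2\nu_a}.$$

### 4.3 Lower bounds

For a probation length $s$, let $e_t$ be the probability of a wrong label at step $t$ given the history, the user's choices at $t$, and the error rates of all labelers off probation. Then $\mathrm{Err}(T)=\sum_tEe_t$, and $Ee_t$ does not depend on $s$.

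Under this conditioning the members of $S_t$ err independently. Their *effective rates* are $\mu_a$ at age $a<s$, and $q_i$ off probation.

**LEMMA 3.** *(a) With cap 2, if all effective rates in $S_t$ are at least $y$, where $y\le\eta$, then $e_t\ge y$.*

*(b) In each case of (4), fix $s$. Suppose that for $k=1,2,3$ the $k$-th smallest error rate among members of $S_t$ off probation, if there is one, is at least $y_k$. For small $y_3$ we have $e_t\ge y_1^2/2$. If $S_t$ has $p\ge1$ members on probation, and one of them has age $a$, then $e_t/p\ge(1-o(1))\varphi(\mu_a;y)$ as $y_3\to0$.*

#### 4.3.1 Two weighted votes

We may assume $\mathrm{Err}(T)\le\log^2T$. Fix $\gamma\in(0,1)$ and $y>0$. For $e^{\sqrt{\log T}}\le t\le T$, put
$$s=\lceil t^\gamma\rceil,\qquad B=\lceil t/\gamma\rceil,\qquad x=\frac{y\log t}t,\qquad J=\frac{Bm(s)}{g(s)}\asymp\frac{t^{1-\gamma}}{\log t}.$$
The following three events have probability $1-o(1)$, uniformly in $t$ and the algorithm.

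1. *At most $B$ trials of labelers on probation precede step $t$.* By Lemmas 1 and 3(a), a step with two such labelers has error probability at least $c_0/s$. The expected number of these steps is at most $Cs\log^2T=o(t)$. Apply Markov's inequality.

2. *For every $a<s$, at most $J/\gamma$ of the first $\lfloor Bm(a)/g(s)\rfloor$ labelers on the $a$-trial list have $s$ initial correct tape entries.* By Lemma 2, each count is binomial with mean at most $J$. The failure probability is at most $se^{-c_0J}$.

3. *None of the first $B$ labelers on the 0-trial list has both $q\le x$ and an error in its first $s$ entries.* The failure probability is at most $BsxF(x)=o(1)$.

On the first event, some $a<s$ has had at most $Bm(a)/g(s)$ $a$-trials, since these quantities sum to $B$. On the second, at most $J/\gamma$ labelers have then reached age $s$.

By Lemma 2, the first $\lfloor J/\gamma\rfloor$ labelers to reach age $s$ all have $q>x$ with probability at least
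$$\big(1-F(x)/m(s)\big)^{J/\gamma}\longrightarrow e^{-y/\gamma^3}.$$
If this and the three events hold, every labeler off probation has $q>x$. Those on probation have effective rate at least $c_0/s>x$. Lemma 3(a) therefore gives
$$P(e_t\ge y\log t/t)\ge e^{-y/\gamma^3}-o(1).$$

Integrating over $y$ with Fatou's lemma yields $Ee_t\ge(\gamma^3-o(1))\log t/t$, uniformly. Summing over $t$ and letting $\gamma\to1$ gives $\mathrm{Err}(T)\ge(\frac12-o(1))\log^2T$. ∎

#### 4.3.2 The logarithmic cases

We may assume $\mathrm{Err}(T)\le C\log T$. Fix $s$, and divide each $e_t$ equally among the members of $S_t$ on probation. Call each share the *charge* of that trial. A trial not made by time $T$ has charge zero.

Fix $a<s$ and an integer $\ell$ with $\log^3T\le\ell\le\sqrt T/\log T$. We bound the expected charge of the $\ell$-th $a$-trial.

**Step 1: who is available.** Let $V=(V_1,V_2,V_3)$ be the three smallest error rates among the first $\ell$ entries of the $a$-trial list. Since $F_a(x)\sim\lambda x/m(a)$, Lemma 2 gives
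$$\ell V\Rightarrow\frac{m(a)}\lambda(\Gamma_1,\Gamma_2,\Gamma_3). \tag{6}$$
Put $\ell'=\lceil\ell^{3/2}\rceil$. Let $\Omega$ be the event that

- $V_1\ge1/(\ell\log^{1/4}T)$ and $V_3\le\ell^{-0.9}$, and
- none of the first $\ell'$ entries of the 0-trial list has both $q\le\ell^{-0.9}$ and an error in its first $a$ entries.

The second condition fails with probability $O(\ell^{-0.3})$. Thus $P(\Omega)\to1$, uniformly in $\ell$.

Let $\tau$ be the step of the $\ell$-th $a$-trial and $\tau'$ that of the $\ell'$-th 0-trial. Each is infinite if the trial never occurs. Consider a labeler off probation at a step $t\le\min\{\tau,\tau',T\}$. Either it had an $a$-trial in an earlier step, or it erred in its first $a$ trials. In the first case it is among the $\ell$ entries defining $V$. In the second, on $\Omega$, it has $q>V_3$. So on $\Omega$, Lemma 3(b) applies with $y=V$ at all these steps.

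**Step 2: the trial takes place.** On $\Omega$, if $\tau'\le\min\{\tau,T\}$, the charges of the 0-trials give
$$\sum_te_t\ge c_0\ell'V_1\ge c_0\log^{5/4}T.$$
If instead $T<\min\{\tau,\tau'\}$, then
$$\sum_te_t\ge TV_1^2/2\ge\tfrac12\log^{3/2}T.$$
By Markov's inequality, both possibilities have probability $o(1)$. Hence, with probability $1-o(1)$, $\Omega$ holds and $\tau\le\min\{\tau',T\}$.

**Step 3: summation.** On this event the charge is at least $(1-o(1))\varphi(\mu_a;V)$. By (6), homogeneity and Fatou's lemma, its expectation is at least
$$(1-o(1))\frac{m(a)E\varphi(\mu_a;\Gamma)}{\lambda\ell},$$
uniformly in $\ell$. The sum of $1/\ell$ over our range is $(\frac12+o(1))\log T$. Summing over $a<s$ and letting $s\to\infty$ gives $\mathrm{Err}(T)\ge(\kappa/(2\lambda)-o(1))\log T$. ∎

#### 4.3.3 Two simple votes

Take $s=1$. The error probability of a simple vote of at most two labelers is their average effective rate. Every step containing a 0-trial therefore costs at least $c_0$.

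With probability at least $1/2$, the first $\lceil\sqrt T\rceil$ entries of the 0-trial list all have $q\ge c_0/\sqrt T$. On this event, either that many 0-trials occur, or every step costs at least $c_0/\sqrt T$. Thus $\mathrm{Err}(T)\ge c_0\sqrt T$. ∎

### 4.4 Regret analysis of PROMOTE

Consider one run, with all its batches drawn in advance. Let $I_j$ be the event that it reaches phase $j$. Let $r_{j,1},\dots,r_{j,n}$ be the incumbents' error rates in that phase, in rank order, and let $r_j$ be the largest. Call the phase *sound* if $r_j\le K_jx_j/8$.

Let $Q_j=(Q_{j,1},\dots,Q_{j,n})$ be the $n$ smallest error rates in batches $j-w,\dots,j-1$. These batches contain $(1+o(1))\theta_w/x_j$ labelers, where $\theta_w=1-(1+\varepsilon)^{-w}$.

**LEMMA 4.** *Fix $\varepsilon,w,s$. If $j_0$ and then $A_0$ are large enough, the following hold, with constants independent of $\rho$.*

*(a) The run ends with probability at most $\varepsilon$.*

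*(b) $E[r_j^2;I_j]\le Cx_j^2$.*

*(c) There are events $G_j\subseteq I_j$ with $P(I_j\setminus G_j)\to0$, determined by earlier phases and their labelers' error rates. On $G_j$ the phase is sound, and both $r_{j,k}$ and $\sigma_k$ are within $Cx_j/K_j$ of $Q_{j,k}$ for all $k\le n$.*

*(d) $Q_j/x_j$ is uniformly integrable and converges in law to $(\Gamma_1,\dots,\Gamma_n)/(\lambda\theta_w)$.*

**Step 1: reduction to one phase.** Runs are i.i.d. By (a), $\mathrm{Err}(T)$ is at most $1/(1-\varepsilon)$ times the expected number of errors in the first $T$ steps of one run. Initialization and any fixed number of phases cost $O(1)$. By (b), (c) and Cauchy–Schwarz,
$$E[r_j;I_j\setminus G_j]=o(x_j). \tag{7}$$

**Step 2: the work in a phase.** Condition on the incumbents and drop the index $j$ from $x,K,L,r,Q$. By (2) and Lemma 1, screening takes at most $Cj/x$ expected steps. In a sound phase, $d\ge(1-o(1))q$ improves this to
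$$(1+o(1))\,\varepsilon\lambda x^{-1}\log(1/x). \tag{8}$$

The expected number of audits is at most $Cx^{-1}E(1-\eta q)^L\le CK^2$. Together they take at most $CK^6/x$ expected steps.

A sequence of comparisons stopped by its $h$-th disagreement has expected length at most $h/d$. So the expected sum of a candidate's error rate $q$ over its screening steps is at most $1/(1-r_{j,1})\le1/\eta$. The corresponding sum over all audits is at most $CK^7$.

**Step 3: two weighted votes.** A screening step errs with probability $r_{j,1}$, and an audit step with probability at most $r$. By (7), (8) and Lemma 4, phase $j$ costs at most
$$\frac{\varepsilon}{\theta_w}\,j\log(1+\varepsilon)+o(j).$$
A phase lasts at least $\varepsilon/x_j$ steps, so only phases $j\le\log T/\log(1+\varepsilon)+O(1)$ start by time $T$. Hence
$$\limsup_{T\to\infty}\frac{\mathrm{Err}(T)}{\log^2T}\le\frac{\varepsilon}{2(1-\varepsilon)\theta_w\log(1+\varepsilon)}.$$
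This is arbitrarily close to $1/2$ when $\varepsilon$ is small and then $w$ is large.

**Step 4: the logarithmic cases.** Take $\rho>0$. An audit or exploitation step errs with probability at most $C(qr+r^2)$, where $q=0$ if no candidate is present. By Step 2 and Lemma 4(b), these steps cost at most $C\rho+o(1)$ per phase.

Screening steps in which two incumbents err cost $O(jx)=o(1)$ per phase. All other screening errors cost at most $Cr$ per candidate. By (7), it suffices to estimate those on $G_j$.

*Simple majority.* Such an error requires the candidate and one incumbent to err. With four seats this produces a tie, which is lost with probability $1/2$. By the choice of committee, the probability per step is at most $q(\varphi(1;Q)+o(x))$. The cost per candidate is therefore at most $(1+o(1))\varphi(1;Q)+o(x)$.

*Weighted majority.* For $a\le s$, (2) gives
$$E(1-d)^a=m(a)+o(1),\qquad E[q(1-d)^a]=m(a)\mu_a+o(1).$$
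The three options cost at most $r_{j,1}/2$, $q(r_{j,1}+r_{j,2})$ and $(1-q)(r_{j,1}+r_{j,2})$ per comparison. Leftover candidates add at most $sr$ per phase. For the later comparisons, $\sum_{a\ge s}E[q(1-d)^a]\le m(s)+o(1)$. The cost per candidate is thus at most
$$\sum_{a<s}m(a)\varphi(\mu_a;Q)+m(s)(Q_1+Q_2)+o(Q_2+x).$$

In all three cases, Lemma 4(d) and (5) bound the expected cost of a phase by
$$\frac{\varepsilon(\kappa+3m(s))}{\lambda\theta_w}+C\rho+o(1).$$
Because of the exploitation steps, only phases $j\le\log T/(2\log(1+\varepsilon))+O(1)$ start by time $T$. Choose $\varepsilon$ small, then $w$ and $s$ large, then $j_0$ and $A_0$, and finally $\rho$ small. This makes the coefficient of $\log T$ arbitrarily close to $\kappa/(2\lambda)$.

**Step 5: the remaining entries.** With two simple votes, a step errs with probability at most $q+r$, so phase $j$ costs $O(1/x_j)$. Only phases with $x_j\ge c_0/\sqrt T$ start, and the total is $O(\sqrt T)$.

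With four weighted or five simple votes, an error requires two incumbents to err. Phase $j$ then costs $O(jx_j)$, which is summable. This completes the proof of Theorem 2. ∎

### 4.5 Discussion

Theorem 1 of [1] restricts the search for the best committee to odd sizes. An optimal learner cannot accept that restriction. With cap 4 it would raise the constant from $11/(8\lambda)$ to $12/(8\lambda)$. The fourth seat turns a lost vote into a tie, which pays whenever the third incumbent's error rate is below the sum of the first two.

Our lower bounds do not contradict the bounds of [1], which fix the crowd before letting $T$ grow. They limit what any bound independent of the crowd size can promise.

## 5. CONCLUSION

For a large random crowd satisfying (1), we determined the optimal regret of labeler selection with priced labels and under every cap $n\ge2$. With prices, no polylogarithmic bound is possible, and the lack of ground truth raises the order to $\sqrt{T\log T}$. With caps, $\log^2T$ is exactly right for two weighted votes, and a third vote removes one logarithm. We have not determined the constant for two simple votes, or whether the constant of Theorem 1 can be attained without re-assignments.

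## Appendices

### Proof of Lemma 1

By (1), $c_0x\le F(x)\le Cx$ on $[0,1]$. For $a\ge1$, integration by parts gives
$$E(1-\theta q)^a=\int_0^1a(1-x)^{a-1}F(x/\theta)\,dx.$$
Substituting $x=y/a$ and using dominated convergence proves the first claim. Summation proves the second.

Finally, $F_a(x)\le F(x)/m(a)\le C(a+1)x$. So $F_a$ puts mass at least $1/2$ above $1/(2C(a+1))$, which bounds its mean from below. ∎

### Proof of Lemma 2

The user's choices depend only on the history. The likelihood of a history therefore factors over labelers, and each factor involves only the entries read from that labeler's tape. This proves the first statement.

At the moment a labeler joins a list, its error rate and unread tape have the stated law. They are independent of the history and of the other labelers' rates and tapes. These latter data determine all earlier entries of the list, so the claim follows by induction. ∎

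### Proof of Lemma 3

A re-assignment has $e_t=1/2$, so consider a step with a vote. Let $P(U)$ be the probability that exactly the members of $U\subseteq S_t$ err. The true label is a fair bit, so the smallest error probability of any rule is
$$\sum_{\{U,\,S_t\setminus U\}}\min\{P(U),\,P(S_t\setminus U)\}, \tag{9}$$
where the sum is over unordered splits.

Adding a labeler cannot increase (9). Nor can replacing an error rate in $[y,1-y]$ by $y$, since the original answer can be simulated by random flipping. All effective rates are at most $1-\eta$.

For two labelers with rate $y$, (9) equals $y^2+y(1-y)=y$. This proves (a). For four labelers with rate $y_1$, it is at least $y_1^2(1-y_1)^2$. This proves the first claim of (b).

*Simple majority.* The error probability is increasing in each rate. If $p\ge2$ or $|S_t|\le2$, it is bounded below by a constant, while $\varphi\to0$. Otherwise $p=1$; write $\mu=\mu_a$. Lower the other members' rates to $y_1,y_2,\dots$, and consider the event that the member on probation and exactly one other member err. For three and four members respectively, this gives
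$$e_t\ge\mu(y_1+y_2)(1-y_3),\qquad e_t\ge\tfrac12\mu(y_1+y_2+y_3)(1-y_3)^2.$$

*Cap 3, any rule.* If $p=3$, (9) is bounded below by a constant. If $p=2$, we may take the third member to have rate $y_1$. Each error pattern of the two members on probation has probability bounded below. For small $y_1$ the best rule therefore follows the third member, and $e_t/2\ge y_1/2$.

If $p=1$, we may take the other rates to be $y_1$ and $y_2$. The two splits that separate those two members contribute at least
$$(1-y_2)\big[\min\{y_1(1-\mu),\,y_2\mu\}+\min\{y_1\mu,\,y_2(1-\mu)\}\big].$$
The bracket equals $\min\{y_1,\ y_2,\ \mu(y_1+y_2),\ (1-\mu)(y_1+y_2)\}$, which is at least $\varphi(\mu;y)$. ∎

### Proof of Lemma 4

Write $\delta_j$ for any bound of the form $Ce^{-c_0K_j}$ whose constants do not depend on $j_0$, $A_0$ or $\rho$. Such bounds are summable and absorb powers of $K_j$. The *window* of phase $j$ consists of the phases of the run among $j-w,\dots,j-1$. Exploitation steps affect no decision, so $\rho$ plays no role.

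**Step 1: scores are accurate.** Call a score given in phase $j$ *faulty* if it differs from the candidate's error rate $q$ by more than $x_j/K_j$. Drop the index $j$ and condition on the three rates $q,q_u,q_v$ in an audit. Let $z$ be the largest.

Suppose $z\ge2Kx/\eta$. By (2), some pair has $d\ge\eta z\ge2Kx$. A score requires that pair's count to be at most half its mean. By Chernoff's bound, this has probability at most $\exp(-\eta K^4z/(8x))$.

Otherwise all three disagreement rates are at most $4Kx/\eta$. By Bernstein's inequality, all three frequencies are within $x/(2K)$ of their means, except with probability $6e^{-c_0K}$. Also
$$\tfrac12(d_{iu}+d_{iv}-d_{uv})=q-qq_u-qq_v+q_uq_v,$$
which is within $2z^2\le x/(4K)$ of $q$ for large $j$. The score is then not faulty.

In both cases, $(1+q/x)^2$ times the probability of a faulty score is at most $\delta_j$. By (2) and Lemma 1 there are at most $CK^2$ audits in expectation, whatever the incumbents. Hence
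$$E\sum_{i\text{ faulty in phase }j}(1+q_i/x_j)^2\le\delta_j. \tag{10}$$

For $j>j_0$, every incumbent on $I_j$ has score at most $K_{j-1}x_{j-1}/20\le K_jx_j/10$. If that score is not faulty, the incumbent's error rate is at most $K_jx_j/8$. Therefore
$$P(I_j,\ \text{phase }j\text{ is not sound})\le\delta_j\qquad(j>j_0). \tag{11}$$

In the initialization, a group succeeds with probability at least $m(A_0)^n$, which decays polynomially in $A_0$. A group with a member of rate above $y$ succeeds with probability at most $(1-\eta y)^{A_0}$. So for large $A_0$, phase $j_0$ is sound with probability at least $1-\varepsilon/2$.

**Step 2: good candidates get scores.** In a sound phase, call a candidate *good* if $q\le Kx/8$. Its three disagreement rates are at most $Kx/4$. It fails to get a score with probability at most
$$LKx/4+3e^{-c_0K^5}\le1/K. \tag{12}$$

Candidates share tasks only in their first $s$ comparisons. The probability that any good candidate is dropped there is at most $CK\cdot sKx\le\delta_j$. Given the error rates, the later comparisons and audits are independent across candidates. For $1\le y\le K/8$, comparison with $\mathrm{Bin}(\lceil\varepsilon/x\rceil,F(yx)/2)$ gives
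$$P(\text{fewer than }n\text{ candidates with }q\le yx\text{ get scores}\mid\text{sound})\le Ce^{-c_0y}+\delta_j. \tag{13}$$

**Step 3: the four claims.**

(a) Take $y=K/30$ in (13). A score of such a candidate that is not faulty is at most $Kx/20$. By (10), (11) and (13), the run ends with probability at most $\varepsilon/2+\sum_{j\ge j_0}\delta_j$. This is at most $\varepsilon$ for large $j_0$.

(b) It suffices to take $j\ge j_0+2$. Suppose no score in the window is faulty and phase $j-1$ scores $n$ candidates with $q\le yx_{j-1}$. Then $r_j\le yx_{j-1}+Cx_j/K_j$. By (10), (11) and (13),
$$P(I_j,\ r_j>Cyx_j)\le Ce^{-c_0y}+\delta_j\qquad(1\le y\le K_{j-1}/8).$$
Integration gives $E[\min\{r_j,K_jx_j\}^2;I_j]\le Cx_j^2$. An incumbent with rate above $K_jx_j$ has a faulty score, so (10) bounds the remaining contribution by $\delta_jx_j^2$.

(d) Convergence is the Poisson limit for the smallest values in an i.i.d. sample satisfying (1). Since $F(x)\ge c_0x$, we have $P(Q_{j,n}>yx_j)\le Ce^{-c_0y}$, which gives uniform integrability.

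(c) Let $G_j$ be the part of $I_j$ on which phase $j$ and its window are sound, no score in the window is faulty, and the $n$ labelers defining $Q_j$ all have scores. By (d), those labelers are good in their phases with probability $1-o(1)$. Conditioning on all error rates and using (10), (11) and (12) gives $P(I_j\setminus G_j)\to0$.

On $G_j$, every score in the window is within $\Delta=Cx_j/K_j$ of the corresponding error rate. The $k$-th smallest score is therefore within $\Delta$ of $Q_{j,k}$, and its owner's error rate is within $2\Delta$ of $Q_{j,k}$. ∎
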